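\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{Leading strategies and Lyapunov exponents\\in on-line prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent prediction strategy keeps a state in a Euclidean space and updates it by a smooth map driven by the data. For an individual data sequence we define its expansion rate $\Lambda$, the sum of its positive Lyapunov exponents measured over long sliding windows. We construct one strategy that is leading for all recurrent strategies with bounded states and $\Lambda=0$: the excess loss of each of them is asymptotically the divergence between its predictions and ours. For the log loss function, our regret per round to any recurrent strategy with bounded states is asymptotically at most $\Lambda$, and for every bounded sequence of Jacobians there is a prediction problem in which this cannot be improved. The upper bounds follow from an individual-sequence analogue of Ruelle's inequality: against locally calibrated forecasts, the capital of a recurrent gambler grows at an exponential rate of at most $\Lambda$.
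\end{abstract}

\section{Introduction}

Fix a benchmark class of prediction strategies. Vovk \cite{leading} calls a strategy \emph{leading} if every member of the class loses more than it does by about the divergence between their predictions. He shows that such a strategy exists for the continuous limited-memory strategies, which see the past through a window of fixed length.

Many strategies in use are not of this kind. Filters, recurrent neural networks and state-space models carry a real vector from round to round, and a real vector can store an unlimited amount of information. Nobody can compete with all of them, since a strategy that reads out the digits of its initial state can predict any prescribed binary sequence. This paper determines how far one can compete with them. The answer depends on one number, the rate $\Lambda$ at which small perturbations of the state are magnified along the actual data. For the log loss function there is a strategy satisfying
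\[
  \limsup_{N\to\infty}
  \frac{\text{its loss over $N$ rounds}-\text{loss of $F$ over $N$ rounds}}{N}
  \le\Lambda
\]
for all data and all smooth recurrent strategies $F$ with bounded states, of any dimension. The bound is exact, and when $\Lambda=0$ the strategy is leading. Moreover, the best limited-memory strategies come arbitrarily close to the same bound. In the language of neural networks, a recurrent model needs exploding gradients \cite{pascanu} to keep an advantage over all finite windows.

We begin in \S\ref{sec:quadratic} with the quadratic loss function, giving an asymptotic result, its converse, and a non-asymptotic version. Bregman divergences and proper scoring rules are treated in \S\ref{sec:bregman}, and the exact result for the log loss function is in \S\ref{sec:log}. The inequality behind the upper bounds concerns gambling and is stated in \S\ref{sec:gambling}. Jeffreys's law and earlier work are discussed in \S\ref{sec:stochastic}. Proofs are postponed to \S\ref{sec:proofs}, and \S\ref{sec:conclusion} lists open questions.

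Like Vovk, we obtain our strategies by defensive forecasting. His asymptotic argument approximates the benchmark strategies uniformly by a countable family. This is impossible here, as the recurrent strategies predicting $\cos n\theta$, $\theta\in[0,\pi]$, are already at uniform distance at least $1$ from each other. Instead we follow the unknown state with a randomly perturbed copy of the strategy and estimate the probability that the copy stays close.

\section{Recurrent strategies in quadratic-loss regression}
\label{sec:quadratic}

Throughout, $\X$ and $\Y$ are compact metric spaces and $\PP$ is a metric space.

\medskip\noindent
\textsc{Prediction protocol}
\begin{tabbing}
\qquad\=\qquad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals side information $x_n\in\X$.\\
\>\>Predictor outputs a prediction $\mu_n\in\PP$.\\
\>\>Reality reveals the observation $y_n\in\Y$.
\end{tabbing}

A \emph{recurrent strategy} of dimension $d$ starts from a state $h_1\in\R^d$ and produces predictions $\phi_n$ by
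\[
  \phi_n=f(h_n,x_n),\qquad h_{n+1}=T(h_n,x_n,y_n).
\]
We require that $f$ and $T$ be continuous, and that the derivative $T'$ of $T$ in $h$ exist and be jointly continuous in all arguments. The \emph{Jacobians} of the strategy on the given data are $J_n:=T'(h_n,x_n,y_n)$. For an interval $I=\{i,\dots,j\}$ put $J_I:=J_j\cdots J_i$, which is the derivative of $h_{j+1}$ in $h_i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection*{Expansion rate}

For a $d\times d$ matrix $A$ with singular values $\sigma_1,\dots,\sigma_d$, let
\[
  \omega(A):=\sum_{i=1}^d\ln\max(1,\sigma_i).
\]
Thus $e^{\omega(A)}$ is the largest norm of an exterior power of $A$. It follows that $\omega(AA')\le\omega(A)+\omega(A')$ and $\ln\|A\|\le\omega(A)\le d\ln\max(1,\|A\|)$. For a bounded sequence of matrices $J_1,J_2,\dots$ and $t\ge0$ define
\[
  E_N(t):=\max_{\mathcal I}\sum_{I\in\mathcal I}\bigl(\omega(J_I)-t\bigr),
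  \qquad
  \Lambda:=\lim_{t\to\infty}\limsup_{N\to\infty}\frac{E_N(t)}{N},
\]
where $\mathcal I$ ranges over the families, possibly empty, of disjoint intervals in $\{1,\dots,N\}$. So $E_N(t)$ adds up the bursts of expansion in excess of the threshold $t$, and it is non-increasing in $t$. We call $\Lambda$ the \emph{expansion rate}. An equivalent definition is
\begin{equation}\label{eq:windows}
  \Lambda=\lim_{L\to\infty}\limsup_{N\to\infty}
  \frac1N\sum_{n=1}^N\frac{\omega(J_{n+L-1}\cdots J_n)}{L}.
\end{equation}
If the $J_n$ form a stationary ergodic process, \eqref{eq:windows} and the ergodic theorems identify $\Lambda$, almost surely, with the sum of the positive Lyapunov exponents.

We have $\Lambda=0$ whenever $\sup_{|I|=L}\|J_I\|$ grows subexponentially in $L$. This covers finite automata over finite alphabets, shift registers, and $\tanh$ networks with an orthogonal recurrent matrix. It also covers state-space layers $T(h,x,y)=A(x,y)h+a(x,y)$ with $\|A\|\le1$, and smooth finite stacks of such layers with bounded states, for which the growth is polynomial. In general $\Lambda$ depends on the data and can vanish even if $T$ expands strongly in places.

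\subsection*{Asymptotic result and its converse}

In the rest of this section $\Y=[-Y,Y]$ and $\PP=\R$. Put
\[
  R_N:=\frac1N\sum_{n=1}^N\bigl((y_n-\mu_n)^2-(y_n-\phi_n)^2\bigr),
  \qquad
  D_N:=\frac1N\sum_{n=1}^N(\mu_n-\phi_n)^2,
\]
and $\Delta_N:=R_N+D_N$. Here $R_N$ is Predictor's regret per round, and the leading property is $\Delta_N\to0$.

\begin{proposition}\label{prop:asymptotic}
Predictor has a strategy such that, for all data and every recurrent strategy whose states are bounded on those data,
\[
  |\Delta_N|\le Y\sqrt{8\Lambda D_N}+o(1)\qquad(N\to\infty).
\]
In particular, $\limsup_N R_N\le2Y^2\Lambda$, and $\Delta_N\to0$ if $\Lambda=0$.
\end{proposition}

The recurrent strategy may be chosen after the whole data sequence is known. By the Stone--Weierstrass theorem, every continuous function of a fixed window is a uniform limit of functions computed from shift registers, so Proposition~1 of \cite{leading} is a consequence.

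The factor $2$ cannot be replaced by a number below $1/\ln2$. Indeed, let Reality choose $y_n\in\{-Y,Y\}$ with $y_n\mu_n\le0$. For $a>2$ the states $h_n:=(a-1)\sum_{j\ge0}a^{-j-1}y_{n+j}$ are bounded and satisfy $h_{n+1}=ah_n-(a-1)y_n$. They have the sign of $y_n$ and stay away from $0$, so a continuous $f$ predicts perfectly, with $\Lambda=\ln a$. In fact, expansion is an obstacle whatever its pattern in time.

\begin{proposition}\label{prop:converse}
Let $A_1,A_2,\dots$ be a bounded sequence of $d\times d$ matrices with positive expansion rate. There is a compact subset $\X$ of a Euclidean space with the following property. For every strategy for Predictor there are data and a recurrent strategy with bounded states and Jacobians $J_n=A_n$ such that $\limsup_N R_N>0$, and hence $\Delta_N\not\to0$.
\end{proposition}

\subsection*{Non-asymptotic result}

Let $\X$ be a compact subset of a Euclidean space. Denote by $\mathcal F_{d,b}$ the class of recurrent strategies of dimension $d$ for which $T$, $T'$ and $f$ are bounded by $b$ and $b$-Lipschitz in all arguments in the region $|h|\le b+1$.

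\begin{proposition}\label{prop:rate}
For all $d$ and $b$ there are constants $c,C>0$ and a strategy for Predictor such that
\[
  |\Delta_N|\le C\sqrt{\frac{E_N(c\ln N)}{N}+N^{-c}}
\]
for all $N$, all data, and all strategies in $\mathcal F_{d,b}$ with $|h_1|,\dots,|h_N|\le b$.
\end{proposition}

Bursts that magnify volumes by less than $N^c$ therefore do not contribute to the first term. Suppose, for example, that $\|J_I\|\le(2|I|)^a$ for all $I$ on the actual data, for some $a>0$. Then $E_N(t)\le2adNe^{-t/(ad)}$, and $\Delta_N$ tends to zero at a polynomial rate, although Predictor does not know $a$. The order $\ln N$ of the threshold is optimal (see the end of \S\ref{sec:proofs}).

\section{Predictions evaluated by divergences and scoring rules}
\label{sec:bregman}

Let $\Prob(\Y)$ be the compact metrizable space of probability measures on $\Y$ with the topology of weak convergence. Consider a continuous loss function $\lambda:\Y\times\PP\to\R$ with $s_\lambda:=\sup_{y,y',\phi}|\lambda(y,\phi)-\lambda(y',\phi)|<\infty$. Suppose there are a continuous map $m_\lambda:\Prob(\Y)\to\PP$ and a function $d_\lambda$ such that
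\begin{equation}\label{eq:divergence}
  \int\bigl(\lambda(y,\phi)-\lambda(y,m_\lambda(Q))\bigr)Q(\dd y)
  =d_\lambda(m_\lambda(Q),\phi)
  \quad\text{for all $Q$ and $\phi$}.
\end{equation}
This holds for the Bregman divergence of a continuously differentiable convex function on a compact convex set $\Y=\PP$ in a Euclidean space, with $m_\lambda(Q)$ the mean of $Q$ and $d_\lambda=\lambda$. It also holds for every continuous proper scoring rule, with $\PP=\Prob(\Y)$ and $m_\lambda(Q)=Q$.

\begin{theorem}\label{thm:bregman}
There is a strategy for choosing $Q_n\in\Prob(\Y)$ such that, for every such $\lambda$, the predictions $\mu_n:=m_\lambda(Q_n)$ satisfy
\[
  \limsup_{N\to\infty}\left|\frac1N\sum_{n=1}^N
  \bigl(\lambda(y_n,\mu_n)+d_\lambda(\mu_n,\phi_n)-\lambda(y_n,\phi_n)\bigr)\right|
  \le s_\lambda\sqrt{2\Lambda}
\]
for all data and all recurrent strategies with bounded states.
\end{theorem}

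\section{Predictions evaluated by the log loss function}
\label{sec:log}

In this section $\Y$ is finite, $\PP=\Prob(\Y)$, and the loss of $\mu$ is $-\ln\mu(y)$. We write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{thm:log}
Predictor has a strategy such that, for all data and all recurrent strategies with bounded states,
\[
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\ln\frac{\phi_n(y_n)}{\mu_n(y_n)}\le\Lambda.
\]
If $\Lambda=0$ and $\inf_{n,y}\phi_n(y)>0$, then also
\[
  \frac1N\sum_{n=1}^N\left(\ln\frac{\phi_n(y_n)}{\mu_n(y_n)}+\KL(\mu_n\,\|\,\phi_n)\right)\to0.
\]
\end{theorem}

No other function of the Jacobians can improve this bound, even for a single sequence of Jacobians that Predictor knows in advance.

\begin{theorem}\label{thm:lower}
Let $A_1,A_2,\dots$ be a bounded sequence of $d\times d$ matrices with expansion rate $\Lambda$. There are a compact $\X$ and a finite $\Y$, depending only on $d$ and $\sup_n\|A_n\|$, with the following property. For every strategy for Predictor there are data and a recurrent strategy with bounded states and Jacobians $J_n=A_n$ such that
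\[
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\ln\frac{\phi_n(y_n)}{\mu_n(y_n)}\ge\Lambda.
\]
\end{theorem}

The sliding windows in \eqref{eq:windows} are thus unavoidable. The scalar sequence consisting of $k$ twos followed by $k$ halves, for $k=1,2,\dots$, has $\frac1N\ln(A_N\cdots A_1)\to0$, and yet it forces a regret of $\frac12\ln2$ per round.

If we compete with only one recurrent strategy, a finite window is enough.

\begin{proposition}\label{prop:window}
Fix a recurrent strategy and $\rho,t,\epsilon>0$. There is a strategy whose prediction $\psi_n$ is, for some $M$ and all $n\ge M$, a fixed continuous function of $x_n$ and the preceding $M-1$ pairs $(x_i,y_i)$, and which satisfies
\[
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\ln\frac{\phi_n(y_n)}{\psi_n(y_n)}
  \le(1+\epsilon)\limsup_{N\to\infty}\frac{E_N(t)}N+\epsilon
\]
on all data for which $\sup_n|h_n|\le\rho$.
\end{proposition}

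\section{Predictions evaluated by gambling}
\label{sec:gambling}

Let $\Y$ again be any compact metric space, and let Predictor output forecasts $Q_n\in\Prob(\Y)$. Round $n$ is recorded as
\[
  z_n:=(x_n,Q_n,y_n)\in\Z:=\X\times\Prob(\Y)\times\Y.
\]
A \emph{test} is a continuous function $u:\Z^k\to\R$, for some $k\ge1$, such that
\[
  \int u\bigl(z_1,\dots,z_{k-1},(x,Q,y)\bigr)\,Q(\dd y)\le0
\]
for all $z_1,\dots,z_{k-1},x,Q$. The sequence $z_1,z_2,\dots$ is \emph{locally calibrated} if every test satisfies
\[
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^Nu(z_n,\dots,z_{n+k-1})\le0.
\]
For binary observations without side information, the constant forecast $1/2$ is locally calibrated exactly when the observations are normal in Borel's sense.

A \emph{recurrent gambler} is a pair of continuous functions $T:\R^d\times\Z\to\R^d$ and $g:\R^d\times\Z\to\R$, with $T'$ continuous as before, such that
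\begin{equation}\label{eq:fair}
  \int e^{g(h,x,Q,y)}\,Q(\dd y)\le1\quad\text{for all }h,x,Q.
\end{equation}
His state starts from some $h_1$ and evolves by $h_{n+1}=T(h_n,z_n)$. His capital is multiplied by $e^{g(h_n,z_n)}$ on round $n$. The quantities $J_n$, $E_N(t)$ and $\Lambda$ are defined as in \S\ref{sec:quadratic}.

\begin{theorem}\label{thm:main}
Predictor has a strategy that makes $z_1,z_2,\dots$ locally calibrated whatever Reality does. On every locally calibrated sequence, every recurrent gambler with bounded states satisfies
\[
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^Ng(h_n,z_n)\le\Lambda.
\]
\end{theorem}

As an example, let the observations be $w_1w_1w_2w_2\dots$, where $w_k$ is a word of $k$ fresh fair bits. This sequence is almost surely normal. A gambler who stores the words can win at the rate $\frac12\ln2$ against the forecast $1/2$. A recurrent gambler with bounded states needs $\Lambda\ge\frac12\ln2$ to do so, even with exact real arithmetic. (The lower bound for copying in \cite{jelassi} assumes a state with finitely many bits.)

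For the non-asymptotic version, fix $d$ and $\rho>0$ and put $\HH:=\{h\in\R^d:|h|\le\rho+1\}$. The \emph{distance} between gamblers $(T,g)$ and $(\tilde T,\tilde g)$ is the maximum of $|T-\tilde T|$, $\|T'-\tilde T'\|$ and $|g-\tilde g|$ over $\HH\times\Z$.

\begin{theorem}\label{thm:rate}
Let $b\ge1$ and $p>0$. Let $\mathcal G$ be a class of recurrent gamblers of dimension $d$ for which, on $\HH\times\Z$, the functions $T'$ and $g$ are bounded by $b$ and $b$-Lipschitz in $h$. Suppose $\mathcal G$ contains a $\delta$-net of size at most $\exp(b\delta^{-p})$ for each $\delta\in(0,1]$. For every $\epsilon>0$ there are $c,C>0$ and a strategy for Predictor such that
\[
  \sum_{n=1}^Ng(h_n,z_n)\le(1+\epsilon)E_N(c\ln N)+CN^{1-c}
\]
for all $N$, all data, all gamblers in $\mathcal G$, and all initial states for which $|h_1|,\dots,|h_N|\le\rho$.
\end{theorem}

\begin{remark}
Being leading for limited-memory strategies does not imply the conclusion of Proposition~\ref{prop:asymptotic}. Let $y_n=\pm1$ be a typical sequence of fair coin tosses and $\mu_n:=(y_n+(-1)^n)/2$. Then $\Delta_N\to0$ for every fixed function $\phi_n$ of the last $k$ observations, but $\Delta_N\to-1$ for the two-state strategy $\phi_n=(-1)^n$. This is why our tests also see the past forecasts.
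\end{remark}

\section{Stochastic Reality, Jeffreys's law, and earlier work}
\label{sec:stochastic}

Jeffreys's law says that successful predictors agree \cite{leading,dawidvovk}. For recurrent strategies, it holds up to their expansion rates.

\begin{corollary}\label{cor:jeffreys}
In the setting of Proposition~\ref{prop:asymptotic}, let Predictor use the strategy given there, and let $F$ be a recurrent strategy with bounded states.
\begin{enumerate}
\item If $F$ is successful, in the sense that $\liminf_NR_N\ge0$, then $\limsup_ND_N\le8Y^2\Lambda$. Hence the root mean square difference between two successful strategies with expansion rates $\Lambda_1$ and $\Lambda_2$ is asymptotically at most $Y(\sqrt{8\Lambda_1}+\sqrt{8\Lambda_2})$.
\item If the data are random and $\phi_n$ is the conditional expectation of $y_n$ given $x_n$ and the past, then $\limsup_ND_N\le2Y^2\Lambda$ almost surely.
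\end{enumerate}
\end{corollary}

The first part holds because $D_N\le\Delta_N+o(1)$. The second holds because $R_N-D_N=\frac2N\sum_n(y_n-\phi_n)(\phi_n-\mu_n)$ is an average of bounded martingale differences.

\subsection*{Earlier work}

That finite automata do no better than finite windows on individual sequences is due to Ziv and Lempel \cite{ziv} for compression and to Feder, Merhav and Gutman \cite{feder} for prediction. The related theorems on normal sequences are those of Agafonov \cite{agafonov} and Schnorr and Stimm \cite{schnorr}. They have recently been extended to probabilistic automata \cite{bgp,bcg}, and Cifuentes et al.\ \cite{cifuentes} treat prediction by probabilistic, quantum and counter automata. We do not claim to cover all those models. Those results say that certain machines have no advantage, whereas Theorems~\ref{thm:log} and~\ref{thm:lower} measure the advantage of a general smooth machine. For selection rules that ignore the data, the role of zero entropy was found by Weiss and Kamae (see \cite{kamae}).

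Miller and Hardt \cite{miller} approximate uniformly contracting recurrent networks by truncating their inputs. Truncation already fails for rotations, which Proposition~\ref{prop:window} covers. Marginally stable linear systems are studied in \cite{hsz,ghai}, among others. The closest nonlinear result we know is by Dogariu, Brahmbhatt and Hazan \cite{dogariu}, who predict the output of an autonomous $1$-Lipschitz system. Their algorithm is efficient, and under their spectral conditions its rate is far better than ours. In our setting the data are arbitrary and drive the state, and the update may expand. Hazan, Shalev-Shwartz and Srebro \cite{program} name positive Lyapunov exponents as an obstacle to learning dynamical systems. Our theorems give the exact size of this obstacle for average regret; their own notion of learnability concerns each individual round.

The model for Theorem~\ref{thm:main} is Ruelle's inequality \cite{ruelle}, which bounds the entropy of an invariant measure by the sum of its positive exponents. The case $\Lambda=0$ is akin to the invariance principle of Ledrappier \cite{ledrappier} and Avila and Viana \cite{avila}. The volume estimate in Lemma~\ref{lem:tracking} is the one underlying Ruelle's inequality and the data-rate bounds for observing a known system \cite{matveev}. The quantized feedback in the proof of Theorem~\ref{thm:lower} comes from control under communication constraints \cite{tatikonda}. Deterministic calibration with respect to continuous tests, the first assertion of Theorem~\ref{thm:main}, is essentially known \cite{kakade,statements}.

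\section{Proofs}
\label{sec:proofs}

We first verify \eqref{eq:windows} and prove the theorems on gambling. The other upper bounds follow from them, and the lower bounds come last. We often use Hoeffding's lemma: if $u$ has mean zero and takes values in an interval of length $l$, then $\Expect e^{u}\le e^{l^2/8}$.

\subsection*{Proof of \eqref{eq:windows}}

Let $W_n:=\{n,\dots,n+L-1\}$, let $\Lambda_L$ be the upper limit in \eqref{eq:windows}, and let $w:=\sup_n\omega(J_n)$. The windows $W_n$, $n\le N$, form $L$ families of disjoint intervals, according to $n$ modulo $L$. Hence $\sum_{n\le N}(\omega(J_{W_n})-t)\le LE_{N+L}(t)$, which gives $\limsup_L\Lambda_L\le\Lambda$.

Conversely, for each residue modulo $L$, an interval $I$ splits into windows $W_n$ with $n$ of that residue and fewer than $2L$ single rounds. Subadditivity of $\omega$ and averaging over the residues give $\omega(J_I)-2Lw\le\frac1L\sum_{n\in I}\omega(J_{W_n})$. So $\Lambda\le\Lambda_L$ for every $L$.\qed

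\subsection*{Defensive forecasting}

A \emph{supermartingale} is a sequence of continuous functions $K_n:\Z^n\to(0,\infty)$, $n\ge0$, such that $K_0\le1$ and each $K_n-K_{n-1}$ is a test. We use the following result of Levin and Takemura, a consequence of Ky Fan's minimax inequality.

\begin{lemma}[{\cite[\S3]{statements}}]\label{lem:levin}
If $S:\Prob(\Y)\times\Y\to\R$ is continuous and $\int S(Q,y)\,Q(\dd y)\le0$ for all $Q$, then there is $Q$ such that $S(Q,y)\le0$ for all $y$.
\end{lemma}

Let $K^1,K^2,\dots$ be supermartingales that are uniformly bounded for each fixed $n$, and let $p_i>0$ satisfy $\sum_ip_i\le1$. The series $\sum_ip_iK^i_n$ converges uniformly, so it is a supermartingale. Applying Lemma~\ref{lem:levin} to its increments, Predictor can prevent it from increasing. He thereby ensures
\begin{equation}\label{eq:defend}
  K^i_N(z_1,\dots,z_N)\le1/p_i\quad\text{for all $i$ and $N$}.
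\end{equation}

Now let $u^i_n:\Z^n\to\R$, $i,n\ge1$, be tests with $|u^i_n|\le c_n:=1+\ln n$. By Hoeffding's lemma, $\exp\sum_{n\le N}(u^i_n/j-c_n^2/(2j^2))$ is a supermartingale for all $i,j\ge1$. Give it the weight $2^{-i}/(j(j+1))$. Then \eqref{eq:defend} with $j=\lceil\sqrt N\rceil$ yields
\begin{equation}\label{eq:lln}
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^Nu^i_n(z_1,\dots,z_n)\le0\quad\text{for all }i.
\end{equation}
For each $k$, choose a countable dense subset of the tests in the unit ball of the separable space $C(\Z^k)$. Apply each of these tests to the last $k$ rounds, with value $0$ when $n<k$. Then \eqref{eq:lln} implies local calibration. This proves the first assertion of Theorem~\ref{thm:main}.

\subsection*{Tracking a recurrent gambler}

Fix $d$, $\rho$ and $\HH$ as in \S\ref{sec:gambling}, a number $b\ge1$, an integer $k\ge2$, and
\[
  t\ge d(3+\ln b),\qquad B:=\lceil e^{(k+1)t}\rceil,\qquad
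  0<r\le\frac1{2B},\qquad\delta:=\frac r{2B^2}.
\]
Call a gambler \emph{regular} if, on $\HH\times\Z$, we have $\|T'\|\le b$ and
\begin{equation}\label{eq:regular}
  \|T'(h,z)-T'(h',z)\|\le\frac1{4B^3},\qquad
  |g(h,z)-g(h',z)|\le\frac1{4B^3}
\end{equation}
whenever $|h-h'|\le2Br$.

\begin{lemma}\label{lem:tracking}
For every gambler $(\tilde T,\tilde g)$ there is a supermartingale $K$, with $K_0=1$ and $K_n\le\exp(n\sup\tilde g)$, that has the following property. If $(T,g)$ is regular and within distance $\delta$ of $(\tilde T,\tilde g)$, then
\begin{equation}\label{eq:tracking}
  \sum_{n=1}^Ng(h_n,z_n)\le\ln K_N(z_1,\dots,z_N)
  +\frac{k+3}{k-1}E_N(t)+4Ne^{-t}+C_0
\end{equation}
for all $N$, all $z_1,\dots,z_N$, and all $h_1$ for which $|h_1|,\dots,|h_N|\le\rho$. Here $C_0:=(k+3)t+d\ln((\rho+1)/r)$.
\end{lemma}

\begin{proof}
\emph{The supermartingale.} Take the following independent random elements: $\tilde h_1$ uniform on $\HH$; positive integers $\ell_1,\ell_2,\dots$, each equal to $\ell$ with probability $1/(\ell(\ell+1))$; and $\xi_1,\xi_2,\dots$ uniform on the unit ball of $\R^d$. Cut time into consecutive blocks of lengths $\ell_1,\ell_2,\dots$. Put $\tilde h_{n+1}:=\tilde T(\tilde h_n,z_n)$, except that after the last round of the $i$th block we add the jump
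\[
  4rS\xi_i,\qquad S:=(\mathrm{Id}+\tilde A\tilde A^{\top})^{1/2},
\]
where $\tilde A$ is the ordered product of the matrices $\tilde J_n:=\tilde T'(\tilde h_n,z_n)$ over that block. Define
\[
  K_N(z_1,\dots,z_N):=\Expect\exp\sum_{n=1}^N\tilde g(\tilde h_n,z_n).
\]
There are finitely many patterns of blocks in the first $N$ rounds. For each of them the exponent is a continuous function of the data and the remaining random elements, which range over a compact set. So $K_N$ is continuous. For fixed random elements, $\tilde h_n$ depends only on $z_1,\dots,z_{n-1}$. Hence \eqref{eq:fair} and Fubini's theorem show that $K$ is a supermartingale.

\emph{The right blocks.} Fix $(T,g)$, $h_1$ and $z_1,\dots,z_N$. Partition $\{1,\dots,N\}$ from left to right, closing a block as soon as it contains an interval $I$ with $\omega(J_I)\ge kt$, or has length $B$, or reaches $N$. Each block of the first kind contains an interval with $\omega(J_I)-t\ge(k-1)t$. So the number $q$ of blocks satisfies
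\begin{equation}\label{eq:count}
  q\le\frac{E_N(t)}{(k-1)t}+\frac NB+1.
\end{equation}
One round increases $\omega$ by at most $d\ln b$. Therefore every interval $I$ inside a block satisfies
\begin{equation}\label{eq:inside}
  \omega(J_I)\le kt+d\ln b,\qquad\|J_I\|\le B.
\end{equation}
Condition on the event that the first $q$ random blocks are these blocks.

\emph{Inside a block.} Number the rounds of a block $1,\dots,\ell$, where $\ell\le B$. Put $e_n:=\tilde h_n-h_n$, with $e_{\ell+1}$ taken before the jump, and suppose $|e_1|\le r$. We show by induction that $|e_n|\le2Br$ for $n\le\ell+1$. Suppose this is true up to some $n\le\ell$. For $i\le n$ the segment from $h_i$ to $\tilde h_i$ lies in $\HH$, so \eqref{eq:regular} gives
\[
  |e_{i+1}-J_ie_i|\le\delta+\frac{2Br}{4B^3}=\frac r{B^2}.
\]
Propagating these at most $B$ errors by \eqref{eq:inside}, we obtain
\begin{equation}\label{eq:linear}
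  |e_{n+1}-J_n\cdots J_1e_1|\le r.
\end{equation}
Thus $|e_{n+1}|\le Br+r\le2Br$, which completes the induction.

Since $\delta\le1/(4B^3)$, on every round of the block
\begin{equation}\label{eq:close}
  \|\tilde J_n-J_n\|\le\gamma,\qquad
  |\tilde g(\tilde h_n,z_n)-g(h_n,z_n)|\le\gamma,\qquad\gamma:=\frac1{2B^3}.
\end{equation}
Let $A:=J_\ell\cdots J_1$, and expand $\tilde A$ by writing $\tilde J_n=J_n+(\tilde J_n-J_n)$. A term with $j$ difference factors has norm at most $\gamma^jB^{j+1}$, by \eqref{eq:inside}. Hence
\begin{equation}\label{eq:product}
  \|\tilde A-A\|\le B\bigl((1+\gamma B)^\ell-1\bigr)\le B\bigl(e^{1/(2B)}-1\bigr)\le1.
\end{equation}

\emph{The jump.} By \eqref{eq:linear} and \eqref{eq:product}, $|e_{\ell+1}-\tilde Ae_1|\le2r$. Every point of the ball of radius $r$ about $-e_{\ell+1}$ therefore has the form $-\tilde Ae_1+v$ with $|v|\le3r$. Since $\|S^{-1}\tilde A\|\le1$ and $\|S^{-1}\|\le1$, this ball lies in the ellipsoid on which the jump is uniformly distributed. So the next block starts with an error of at most $r$ with conditional probability $4^{-d}/\det S$.

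By \eqref{eq:product}, each singular value of $\tilde A$ exceeds the corresponding one of $A$ by at most $1$. Thus $\det S\le5^{d/2}e^{\omega(A)}$. As $4\sqrt5<e^3$, the probability is at least $e^{-3d-\omega(A)}$, and by \eqref{eq:inside} and the choice of $t$ this is at least $e^{-(k+1)t}$.

\emph{The total cost.} We have $|\tilde h_1-h_1|\le r$ with probability $(r/(\rho+1))^d$. Since $\ln(\ell+1)\le t+\ell e^{-t}$, a prescribed block length $\ell$ has probability at least $\exp(-2t-2\ell e^{-t})$. So with probability at least
\[
  \left(\frac r{\rho+1}\right)^d\exp\bigl(-(k+3)tq-2Ne^{-t}\bigr)
\]
all blocks are right and each starts with an error of at most $r$. On this event, \eqref{eq:close} gives $\sum_n\tilde g(\tilde h_n,z_n)\ge\sum_ng(h_n,z_n)-Ne^{-t}$. Restrict the expectation defining $K_N$ to this event and use \eqref{eq:count}. Finally, $(k+3)t\le e^{kt}$ gives $(k+3)t/B\le e^{-t}$, and \eqref{eq:tracking} follows.
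\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

It remains to prove the second assertion. Choose $\rho\ge\sup_n|h_n|$ and $b\ge1$ bounding $\|T'\|$ on $\HH\times\Z$. Fix admissible $k$ and $t$. By uniform continuity, the gambler is regular for a sufficiently small $r$. Let $K$ be given by Lemma~\ref{lem:tracking} for $(\tilde T,\tilde g):=(T,g)$. It does not depend on the initial state.

Fix $M$. For each $n\le N$, apply \eqref{eq:tracking} to the window $z_n,\dots,z_{n+M-1}$ with initial state $h_n$. These windows form $M$ families of disjoint intervals, so their values of $E_M(t)$ add up to at most $ME_{N+M}(t)$. Sum the inequalities and divide by $MN$. Since $g$ is bounded on $\HH\times\Z$, we obtain, as $N\to\infty$,
\begin{multline}\label{eq:sliding}
  \frac1N\sum_{n=1}^Ng(h_n,z_n)\le
  \frac1{MN}\sum_{n=1}^N\ln K_M(z_n,\dots,z_{n+M-1})\\
  +\frac{k+3}{k-1}\,\frac{E_{N+M}(t)}N+4e^{-t}+\frac{C_0}M+o(1).
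\end{multline}
So far we have not used calibration. Now
\[
  \ln K_M\le K_M-1=\sum_{j=1}^M(K_j-K_{j-1}),
\]
and each summand is a test. On a locally calibrated sequence, the first term on the right of \eqref{eq:sliding} therefore has a non-positive upper limit. Let $N$, $M$, $t$ and $k$ tend to infinity, in this order.\qed

\subsection*{Proof of Theorem \ref{thm:rate}}

Choose $k$ with $(k+3)/(k-1)\le1+\epsilon$. For each integer $t\ge t_0:=\lceil d(3+\ln b)\rceil$ take $r:=1/(8bB^4)$, so that $\delta=1/(16bB^6)$. All gamblers in $\mathcal G$ are then regular.

For each element $(\tilde T,\tilde g)$ of the $\delta$-net, replace $\tilde g$ by $\min(\tilde g,b)$. This preserves \eqref{eq:fair} and changes nothing on $\HH\times\Z$. Lemma~\ref{lem:tracking} gives a supermartingale with $K_n\le e^{bn}$, to which we assign the weight $2^{-t}\exp(-b\delta^{-p})$. By \eqref{eq:defend} and \eqref{eq:tracking}, one strategy guarantees, for all integers $t\ge t_0$,
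\[
  \sum_{n=1}^Ng(h_n,z_n)\le(1+\epsilon)E_N(t)+4Ne^{-t}+C_1e^{6p(k+1)t},
\]
where $C_1$ depends only on $d,\rho,b,p,k$. Take $c:=1/(6p(k+1)+1)$ and $t:=\max(t_0,\lceil c\ln N\rceil)$.\qed

\subsection*{Proof of Propositions \ref{prop:asymptotic} and \ref{prop:rate}}

Let $\mu_n$ be the mean of $Q_n$. Expanding the squares gives
\[
  \Delta_N=\frac2N\sum_{n=1}^N(\phi_n-\mu_n)(y_n-\mu_n).
\]
Given a recurrent strategy and $\alpha\in\R$, consider the gambler with the same $T$ and
\[
  g(h,x,Q,y):=\alpha(\phi-\mu)(y-\mu)-\tfrac12\alpha^2Y^2(\phi-\mu)^2,
\]
where $\phi=f(h,x)$ and $\mu$ is the mean of $Q$. Hoeffding's lemma gives \eqref{eq:fair}. The average of $g$ over $N$ rounds is $\frac12(\alpha\Delta_N-\alpha^2Y^2D_N)$.

For Proposition~\ref{prop:asymptotic}, use locally calibrated forecasts. The sequence $(\Delta_N,D_N)$ is bounded. By Theorem~\ref{thm:main}, each of its limit points $(\Delta,D)$ satisfies $\alpha\Delta-\alpha^2Y^2D\le2\Lambda$ for all $\alpha$. Hence $\Delta^2\le8Y^2\Lambda D$. The choice $\alpha=Y^{-2}$ gives $\Delta-D\le2Y^2\Lambda$.

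For Proposition~\ref{prop:rate}, let $\mathcal G$ consist of the gamblers obtained from $\mathcal F_{d,b}$ and $|\alpha|\le1$, and take $\rho:=b$. A bounded Lipschitz function on a bounded subset of $\R^l$ is determined to within $O(\delta)$ by its rounded values at $O(\delta^{-l})$ points. Also, $g$ is a Lipschitz function of $\alpha$ and $\phi$. So Theorem~\ref{thm:rate} applies, with suitable constants and $\epsilon=1$, and gives
\[
  \alpha\Delta_N-\alpha^2Y^2D_N\le C_2\theta
  \quad\text{for all }|\alpha|\le1,
  \qquad\theta:=\frac{E_N(c\ln N)}N+N^{-c}.
\]
Both $D_N$ and $\Delta_N$ are bounded by constants. If $\theta\le1$, take $\alpha=\pm\sqrt\theta$. If $\theta>1$, the claim is trivial.\qed

\subsection*{Proof of Theorem \ref{thm:bregman}}

Use locally calibrated forecasts. With $\phi=f(h,x)$, put
\[
  u:=\lambda(y,m_\lambda(Q))+d_\lambda(m_\lambda(Q),\phi)-\lambda(y,\phi).
\]
By \eqref{eq:divergence}, $u$ is continuous in $(h,x,Q,y)$ and has mean zero under $Q$. Its oscillation in $y$ is at most $2s_\lambda$. So $g:=\alpha u-\alpha^2s_\lambda^2/2$ satisfies \eqref{eq:fair}. By Theorem~\ref{thm:main}, every limit point $\Delta$ of the averages of $u$ satisfies $\alpha\Delta-\alpha^2s_\lambda^2/2\le\Lambda$ for all $\alpha$. Hence $\Delta^2\le2s_\lambda^2\Lambda$.\qed

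\subsection*{Proof of Theorem \ref{thm:log} and Proposition \ref{prop:window}}

Let $U$ be the uniform distribution on $\Y$, let $H$ denote entropy, and put $\mu_n:=(nQ_n+U)/(n+1)$. To the tests used for local calibration in \eqref{eq:lln}, add small constant multiples of the two sequences $\pm(\ln\mu_n(y_n)-\sum_yQ_n(y)\ln\mu_n(y))$, which are $O(1+\ln n)$. Since $0\le\KL(Q_n\,\|\,\mu_n)\le\ln(1+1/n)$, we obtain locally calibrated forecasts with
\begin{equation}\label{eq:entropy}
  \sum_{n=1}^N\ln\mu_n(y_n)=-\sum_{n=1}^NH(Q_n)+o(N).
\end{equation}
For $\eta>0$, the function
\begin{equation}\label{eq:logbet}
  g(h,x,Q,y):=\ln\frac{f(h,x)(y)+\eta}{(Q(y)+\eta)(1+|\Y|\eta)}
\end{equation}
satisfies \eqref{eq:fair}. Theorem~\ref{thm:main}, followed by local calibration and the bound $\sum_yQ(y)\ln(Q(y)+\eta)\le-H(Q)+|\Y|\eta$, gives
\begin{align*}
  \sum_{n=1}^N\ln\phi_n(y_n)
  &\le\sum_{n=1}^N\ln(Q_n(y_n)+\eta)+N(\Lambda+|\Y|\eta)+o(N)\\
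  &\le-\sum_{n=1}^NH(Q_n)+N(\Lambda+2|\Y|\eta)+o(N).
\end{align*}
Subtract \eqref{eq:entropy} and let $\eta\to0$ to obtain the first claim of the theorem.

Suppose now that $\Lambda=0$ and $\phi_n(y)\ge\eta>0$ for all $n$ and $y$. Repeat the proof of Theorem~\ref{thm:bregman}, taking for $u$ the function $\ln\max(f(h,x)(y),\eta)$ minus its mean under $Q$. Together with \eqref{eq:entropy}, this gives
\[
  \sum_{n=1}^N\ln\frac{\mu_n(y_n)}{\phi_n(y_n)}=\sum_{n=1}^N\KL(Q_n\,\|\,\phi_n)+o(N).
\]
Since $\mu_n-Q_n\to0$, uniform continuity lets us replace $Q_n$ by $\mu_n$. This proves the theorem.

For the proposition we may increase $t$, since $E_N(t)$ is non-increasing. Apply \eqref{eq:sliding} to the gambler \eqref{eq:logbet} and the sequence $z_n:=(x_n,U,y_n)$, for which
\[
  g(h_n,z_n)\ge\ln(|\Y|\phi_n(y_n))-2|\Y|\eta.
\]
For $j\le M\le n$ put
\[
  \psi^j_n(y):=\frac{K_j(z_{n-j+1},\dots,z_{n-1},(x_n,U,y))}{|\Y|\,K_{j-1}(z_{n-j+1},\dots,z_{n-1})}.
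\]
These numbers sum over $y$ to at most $1$. Let $\psi_n$ be $\frac1M\sum_j\psi^j_n$ normalized, and let $\psi_n:=U$ for $n<M$. Concavity of the logarithm and telescoping give
\[
  \sum_{n=1}^N\ln(|\Y|\psi_n(y_n))\ge\frac1M\sum_{n=1}^N\ln K_M(z_n,\dots,z_{n+M-1})-O(1).
\]
Substitute both inequalities into \eqref{eq:sliding}. It remains to choose $\eta$ small, then $k$ and $t$ large, and finally $M$ large. None of these choices depends on the data.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $b:=\sup_n\|A_n\|$, let $m\ge b\sqrt d+1$ be an integer, and put $V:=\{-m,\dots,m\}^d$. For $h\in[-m,m]^d$ define a distribution on $V$ by randomized rounding of the coordinates:
\[
  \pi_h(v):=\prod_{i=1}^d\max\bigl(0,1-|h^{(i)}-v^{(i)}|\bigr).
\]
Extend $\pi$ to $\R^d$ by projecting onto the cube.

We have $\limsup_NE_N(t)/N\ge\Lambda$ for every $t$. So we can choose $d\ln(m\sqrt d)\le t_0\le t_1\le\cdots$ tending to infinity so slowly that
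\begin{equation}\label{eq:slow}
  \limsup_{N\to\infty}E_N(t_N)/N\ge\Lambda.
\end{equation}
Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_n$ uniform on the ball of radius $\delta_n:=m\sqrt d\,e^{-t_n/d}\le1$ about the origin. Generate
\begin{equation}\label{eq:system}
  h_1:=\xi_0,\qquad v_n\sim\pi_{h_n},\qquad h_{n+1}:=A_n(h_n-v_n)+\xi_n.
\end{equation}
By induction, $|h_n|\le m$ and $|A_n(h_n-v_n)|\le b\sqrt d\le m$.

For each value of $\xi=(\xi_n)$ this defines a recurrent strategy with Jacobians $A_n$. Take $\X:=\{A:\|A\|\le b\}\times[0,1]$ and $\Y:=V$, with data $x_n:=(A_n,1/n)$ and $y_n:=v_n$, and put
\[
  f(h,x):=\pi_h,\qquad T(h,(A,\tau),v):=A(h-v)+a(\tau).
\]
Here $a$ interpolates linearly between the values $a(1/n):=\xi_n$, and $a(0):=0$. It is continuous because $\delta_n\to0$.

Let $P_\xi(\mathbf v)$ be the probability of $\mathbf v=(v_1,\dots,v_N)$ given $\xi$. We claim that, for every fixed $\mathbf v$,
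\begin{equation}\label{eq:support}
  \Pr\{\xi:P_\xi(\mathbf v)>0\}\le e^{-E_N(t_N)}.
\end{equation}
With $\mathbf v$ fixed, \eqref{eq:system} makes the states affine functions of $\xi$. For an interval $I=\{i,\dots,j\}\subseteq\{1,\dots,N\}$, let $\Omega_I$ be the event $|A_j(h_j-v_j)|\le m$. It holds whenever $P_\xi(\mathbf v)>0$, and it depends only on $\xi_0,\dots,\xi_{j-1}$.

Fix all $\xi_n$ except $\xi_{i-1}$. Then $\Omega_I$ reads $|A_I\xi_{i-1}+\text{const}|\le m$. Together with $|\xi_{i-1}|\le m$, this confines $\xi_{i-1}$ to a box whose sides, parallel to the right singular vectors of $A_I$, have lengths $2m/\max(1,\sigma_l)$, $l=1,\dots,d$. The box has volume $(2m)^de^{-\omega(A_I)}$, while the ball carrying $\xi_{i-1}$ has volume at least $(2\delta_N/\sqrt d)^d$. Hence
\[
  \Pr(\Omega_I\mid\xi_0,\dots,\xi_{i-2})\le e^{t_N-\omega(A_I)}.
\]
The events for intervals to the left of $I$ are determined by $\xi_0,\dots,\xi_{i-2}$. Multiplying these bounds over a family that attains $E_N(t_N)$ proves \eqref{eq:support}.

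The side information is not random, so Predictor's strategy defines a probability distribution $G(\mathbf v):=\prod_{n\le N}\mu_n(v_n)$ on $V^N$. His total regret is $\mathcal R_N:=\ln(P_\xi(\mathbf v)/G(\mathbf v))$. By \eqref{eq:support},
\begin{equation}\label{eq:exponential}
  \Expect e^{-\mathcal R_N}=\sum_{\mathbf v}G(\mathbf v)\Pr\{\xi:P_\xi(\mathbf v)>0\}\le e^{-E_N(t_N)}.
\end{equation}
Markov's inequality and the Borel--Cantelli lemma show that, almost surely, $\mathcal R_N\ge E_N(t_N)-2\ln N$ for all large $N$. By \eqref{eq:slow}, almost every realization has the required property.\qed

\subsection*{Proof of Proposition \ref{prop:converse}}

Generate $\xi$, $h_n$ and $v_n$ by \eqref{eq:system}. Independently, draw $w_1,w_2,\dots$ uniformly from $V$. Predictor is asked whether $v_n=w_n$. More precisely, put $s_1:=0$, $s_{n+1}:=A_nv_n$, and
\[
  x_n:=(A_n,1/n,s_n,w_n),\qquad
  y_n:=\begin{cases}Y&\text{if }v_n=w_n,\\-Y&\text{otherwise.}\end{cases}
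\]
The $x_n$ lie in a fixed compact set. The states $h'_n:=h_n+s_n$ are bounded and satisfy $h'_{n+1}=A_n(h'_n-s_n)+a(1/n)$. So
\[
  \phi_n:=Y\bigl(2\pi_{h'_n-s_n}(w_n)-1\bigr)
\]
is the output of a recurrent strategy with Jacobians $A_n$. It is also the conditional mean of $y_n$ given $\xi$, $v_1,\dots,v_{n-1}$ and $w_1,\dots,w_n$.

We may assume $|\mu_n|\le Y$, as clipping only decreases the regret. Let $p_n(w)\in[0,1]$ be the value that $(\mu_n+Y)/(2Y)$ would take if $w_n$ were $w$. The vector $p_n$ is a function of the $v_i$ and $w_i$ with $i<n$, and
\begin{equation}\label{eq:expected}
  \Expect R_N=\Expect D_N=\frac{4Y^2}{|V|N}\sum_{n=1}^N\Expect|p_n-\pi_{h_n}|^2.
\end{equation}
For $p\in[0,1]^V$, let $\bar p$ be the distribution proportional to $p+\Lambda/(3|V|)$. The function $\KL(\pi\,\|\,\bar p)$ is continuous on the compact set $\Prob(V)\times[0,1]^V$ and is at most $\Lambda/3$ when $p=\pi$. So there is $C_3>0$ such that
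\[
  \KL(\pi\,\|\,\bar p)\le\Lambda/2+C_3|p-\pi|^2\quad\text{for all $\pi$ and $p$}.
\]
For fixed $w_1,w_2,\dots$, the $\bar p_n$ form a strategy for predicting the $v_n$ under the log loss function. By \eqref{eq:exponential} and Jensen's inequality,
\[
  \sum_{n=1}^N\Expect\,\KL(\pi_{h_n}\,\|\,\bar p_n)\ge E_N(t_N).
\]
Combining the last two displays with \eqref{eq:slow} and \eqref{eq:expected} gives $\limsup_N\Expect R_N>0$. Since the $R_N$ are uniformly bounded, Fatou's lemma shows that $\limsup_NR_N>0$ with positive probability.\qed

\begin{remark}
For a fixed horizon $N$, replace $1/n$ by $n/N$ in the side information and take all $\delta_n$ equal to $1/(2N)$. Then $a$ is $1$-Lipschitz, and the strategies above lie in a class $\mathcal F_{d,b'}$ independent of $N$. The same argument, with $1/3$ in place of $\Lambda$, bounds $\Expect R_N$ below by a positive constant whenever $E_N(t)\ge N/3$ for $t=d\ln(2m\sqrt d\,N)$. Take $d=1$ and $\ell:=\lceil4t\rceil+1$. Let $A_n:=0$ when $\ell$ divides $n$, and $A_n:=2$ otherwise. For large $N$ we have $E_N(t)\ge N/3$, while $E_N(\ell)=0$. So Proposition~\ref{prop:rate} becomes false if its threshold is replaced by a sufficiently large multiple of $\ln N$.
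\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Leading strategies exist well beyond limited memory. For smooth recurrent strategies with bounded states, the only obstacle is expansion along the observed data, and under the log loss function it costs exactly $\Lambda$ per round in the worst case.

Our strategies are not computationally efficient, and the exponent $c$ in Theorem~\ref{thm:rate} has not been optimized. The minimax rate is open even for non-expanding updates. The proof of Lemma~\ref{lem:tracking} also uses both the continuity of $T'$ and the finite dimension of the state. Which quantity should replace $\Lambda$ for piecewise linear updates, or for states in a compact subset of a Hilbert space?

\end{document}
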